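# Boundary Dimension and the Cost of the Manifold Harmonic Transform on Planar Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold harmonic transform evaluates a linear combination of the first $m$ Laplacian eigenfunctions at $n$ points. Beckman, Potter, and O'Neil showed that a butterfly factorization applies it in $O(n+m^{5/3})$ operations on the flat torus. We study the Dirichlet problem on bounded planar domains whose boundaries can be covered by $O(\delta^{-D})$ squares of side $\delta$. On every such domain, we construct a butterfly factorization of size $O(n+m^{\max(3/2,D)})$, up to logarithmic factors. For each $1<D\le 2$, we also construct one connected domain of this kind on which every linear algorithm needs $m^D$ operations, up to logarithmic factors, for all large $m$. This lower bound holds at a small fixed tolerance with $O(m)$ well-distributed points, and it allows unlimited precomputation. The optimal worst-case exponent is therefore exactly $D$ when $3/2\le D\le2$.

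## 1 Introduction

On a rectangle, a sum of Dirichlet eigenfunctions is a sine series, and the FFT evaluates it in quasilinear time. To pose the same problem on a bounded open set $\Omega\subset\mathbb R^2$, let $\varphi_1,\varphi_2,\dots$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Given points $x_1,\dots,x_n\in\Omega$, the *manifold harmonic transform* (MHT) is

$$f(x_j)=\sum_{k=1}^m c_k\varphi_k(x_j),\qquad j=1,\dots,n.$$

Its matrix is $\Phi_{jk}=\varphi_k(x_j)$.

Beckman, Potter, and O'Neil [2] compress $\Phi$ with a butterfly factorization [12]. They prove a cost of $O(n+m^{5/3})$ on the flat torus and conjecture that their bounds extend to general manifolds. They observe a cost near $n+m^{3/2}$ in experiments, and suggest that other trees or orderings might reduce the complexity.

One of their test geometries is Lake Superior with Dirichlet conditions. A shoreline is rough at many scales, which raises the question of how much this roughness costs. Let $\operatorname{cov}(S,\delta)$ be the least number of squares of side $\delta$ that cover $S$. We consider domains with

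$$\operatorname{cov}(\partial\Omega,\delta)\le C\delta^{-D},\qquad 0<\delta\le1. \tag{1.1}$$

Polygons satisfy (1.1) with $D=1$, and every bounded open set satisfies it with $D=2$.

The role of this box-counting exponent in spectral asymptotics was established by Brossard and Carmona [4] and Lapidus [11]. Their results concern eigenvalue counts. On the algorithmic side, Persson et al. [13] compute nearly optimal butterfly approximations for given trees and ranks, which leaves open what ranks the MHT needs. General orthogonal matrices have no short Givens approximations [10], but it is not evident that such hard matrices occur inside the MHT of a planar domain.

In this work, we show that under (1.1) the MHT has a butterfly factorization of size $O(n+m^{\max(3/2,D)})$, up to logarithms (Theorem 3.3). We then show that any orthogonal matrix can be approximately realized by a cluster of eigenfunctions of a planar domain with a controlled boundary (Proposition 5.1). For each $1<D\le2$, this yields a fixed connected domain satisfying (1.1) on which every linear algorithm needs $m^D$ operations, up to logarithms, at a small fixed tolerance and $O(m)$ well-distributed points (Theorem 6.3).

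The two bounds match for $D\ge3/2$. For $D>5/3$, no choice of trees or orderings attains $O(n+m^{5/3})$ on our domain. For $D=2$, no linear algorithm improves on the dense product by a power of $m$. These fixed domains are neither smooth nor simply connected, so they do not contradict the conjecture of [2] for a fixed smooth manifold. They show that it cannot extend to all planar domains.

Several of our tools are borrowed. The upper bound uses finite propagation speed [5], with a time scale set by the distance to the boundary as in Seeley [14]. Realizing a finite-dimensional spectral model by a topological stability argument is Colin de Verdière's method [7], and rooms joined by small windows appear, for example, in [3]. Chen, Long, and Zhang [6] recently transferred multiple eigenvalues of matrices on planar graphs to planar domains. Here we must control the individual eigenfunctions and the covering numbers of the boundary. Our triangular choice of weights resembles the planar networks used in total positivity [9], and the final count uses Warren's theorem [17].

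**Notation.** We use the submatrix notation $\Phi(\tau,\nu)$ of [2]. We write $\Delta_U$ for the Dirichlet Laplacian of an open set $U$, and $d_U(x)=\operatorname{dist}(x,\partial U)$. A *frequency* is the square root of an eigenvalue. Functions are extended by zero outside their domains. Constants $c,C>0$ may change from line to line.

## 2 The butterfly factorization

Rescale so that $\Omega\subset(0,1)^2$. Let $\Lambda=2^L$ be the least power of two with $\Lambda^2\ge\lambda_m$. Comparison with a square inside $\Omega$ gives $\Lambda^2\le C_\Omega m$.

We pair a quadtree in space with a binary tree in frequency. At level $\ell=0,\dots,L$, put $R=2^{-\ell}$. The space nodes are the half-open dyadic squares $\tau$ of side $R$. The frequency nodes are the windows

$$\nu_j=\big((j-1)/R,\ j/R\big],\qquad 1\le j\le\Lambda R.$$

We use the same formula to define windows with larger $j$, and we identify nodes with their sets of row or column indices.

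Let $\Omega_\tau=\Omega\cap3\tau$, where $3\tau$ is the concentric open square of side $3R$. Fix an integer $T\ge1$. Let $X_{\tau j}$ be the span of the Dirichlet eigenfunctions of $\Omega_\tau$ whose frequencies lie in windows $\nu_{j'}$ with $|j'-j|\le T$, and put $r_{\tau j}=\dim X_{\tau j}$. Let the columns of $\mathsf U_{\tau j}$ be an orthonormal basis for the samples of $X_{\tau j}$ at the points in $\tau$.

At level $0$ we store the row bases $\mathsf V_j^*=\mathsf U_{\tau j}^*\Phi(:,\nu_j)$. At later levels, with $p$ the parent of $\tau$, we store the transfer matrices

$$\mathsf R_{\tau j}^*=\mathsf U_{\tau j}^*\begin{bmatrix}\mathsf U_{p,2j-1}(\tau,:)&\mathsf U_{p,2j}(\tau,:)\end{bmatrix}.$$

At level $L$ we also store the column bases $\mathsf U_{\tau1}$. This is a row-wise butterfly factorization in the sense of [2]. The matrix $\widetilde\Phi$ that it represents has columns

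$$\widetilde\Phi(:,k)=\Pi_L\cdots\Pi_0\,\Phi(:,k). \tag{2.1}$$

Here $\Pi_\ell$ is the orthogonal projection with diagonal blocks $\mathsf U_{\tau j}\mathsf U_{\tau j}^*$, where $\nu_j$ is the window at level $\ell$ containing $\sqrt{\lambda_k}$.

## 3 Rank and complexity analysis

We use two standard facts that require no boundary regularity. Let $U$ be a bounded open set with frequencies $\omega_i$ and orthonormal eigenfunctions $u_i$. First, the Dirichlet heat kernel at time $t$ is at most $1/(4\pi t)$. Taking $t=s^{-2}$ gives

$$\sum_{\omega_i\le s}u_i(x)^2\le s^2. \tag{3.1}$$

Second, Dirichlet waves propagate at speed at most one [5, 15]. Consequently, if $F$ is an even Schwartz function with $\operatorname{supp}\widehat F\subset[-r/2,r/2]$, then the kernel $F(\sqrt{-\Delta_U})(x,\cdot)$ depends only on $U\cap B(x,r)$. This also applies to $U=\mathbb R^2$.

Fix an even Schwartz function $\zeta\ge0$ such that

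$$\operatorname{supp}\widehat\zeta\subset[-\tfrac12,\tfrac12],\qquad \zeta\ge1\text{ on }[-1,1],\qquad \zeta(s)\le Ce^{-\sqrt{|s|}}.$$

For example, take $\zeta(s)=2\prod_{k\ge1}\operatorname{sinc}^2(ck^{-5/4}s)$ with $c$ small. The second fact then applies to

$$F_{r,\omega}(s)=\zeta(r(s-\omega))+\zeta(r(s+\omega)).$$

We begin with the accuracy of the local spaces.

**Lemma 3.1.** *Let $\tau$ and $\nu_j$ be nodes at the same level, with $\sqrt{\lambda_k}\in\nu_j$. Then some element of $X_{\tau j}$ approximates $\varphi_k$ uniformly on $\tau\cap\Omega$ with error at most $C\Lambda e^{-\sqrt T/2}$.*

*Proof.* Put $\omega=\sqrt{\lambda_k}$ and $F=F_{R,\omega}$, and let $\omega_i,u_i$ belong to $\Omega_\tau$. For $x\in\tau\cap\Omega$, the sets $\Omega$ and $\Omega_\tau$ agree in $B(x,R)$. Hence

$$F(\omega)\varphi_k(x)=\sum_iF(\omega_i)\langle\varphi_k,u_i\rangle u_i(x).$$

In a window $\nu_{j'}$ with $|j'-j|=a\ge1$, we have $F\le Ce^{-\sqrt{a-1}}$ and $\omega_i\le(a+1)\Lambda$. By Cauchy–Schwarz and (3.1), the terms outside $X_{\tau j}$ contribute at most

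$$C\Big(\sum_{a>T}e^{-2\sqrt{a-1}}(a+1)^2\Lambda^2\Big)^{1/2}\le C\Lambda e^{-\sqrt T/2}.$$

Dividing by $F(\omega)\ge1$ proves the lemma. ∎

A rough boundary can crowd many frequencies into one window. The cost of the factorization depends on the sum of the squared ranks, so we need a mean-square bound on the window counts.

**Lemma 3.2.** *Let $U=\Omega_\tau$, and let $N_j$ be the number of frequencies of $U$ in $\nu_j$. Then*

$$\Big(\sum_{j\le\Lambda R+T}N_j^2\Big)^{1/2}\le CT^2\Lambda^{3/2}\int_U\big(d_U(x)+\Lambda^{-1}\big)^{-1/2}\,dx.$$

*Proof.* Put $e_j(x)=\sum_{\omega_i\in\nu_j}u_i(x)^2$. All frequencies involved are at most $2T\Lambda$, so (3.1) gives

$$\sum_je_j(x)\le4T^2\Lambda^2. \tag{3.2}$$

Take $r=d_U(x)/2\le R$ and $\omega=j/R$. Then $F_{r,\omega}\ge1$ on $\nu_j$, and $B(x,r)\subset U$. Comparison with the kernel on $\mathbb R^2$ gives

$$e_j(x)\le\frac1{2\pi}\int_0^\infty F_{r,\omega}(s)\,s\,ds\le C\Big(\frac\omega r+\frac1{r^2}\Big).$$

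Using this when $d_U(x)\ge\Lambda^{-1}$, and (3.2) otherwise, we get $e_j(x)\le CT^2\Lambda/(d_U(x)+\Lambda^{-1})$. Together with (3.2), this yields

$$\sum_je_j(x)^2\le\frac{CT^4\Lambda^3}{d_U(x)+\Lambda^{-1}}.$$

Since $N_j=\int_Ue_j$, Minkowski's integral inequality completes the proof. ∎

Under (1.1), the function $d_\Omega^{-1/2}$ is integrable when $D<3/2$. This is the source of the threshold in the following theorem.

**Theorem 3.3.** *Let $\Omega\subset\mathbb R^2$ be a bounded open set satisfying (1.1) with $1\le D\le2$. For all $m,n\ge1$, all points $x_j\in\Omega$, and all $0<\varepsilon\le1/2$, there is a butterfly factorization with $\|\Phi-\widetilde\Phi\|_F\le\varepsilon$ whose cost to store and apply is at most*

$$C_\Omega\big(n+m^{\max(3/2,D)}\big)\log^{15}(mn/\varepsilon).$$

*Proof.* By (2.1), the error in column $k$ is at most $\sum_\ell\|(I-\Pi_\ell)\Phi(:,k)\|_2$. Lemma 3.1 therefore gives

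$$\|\Phi-\widetilde\Phi\|_F\le C\sqrt{mn}\,(L+1)\Lambda e^{-\sqrt T/2}.$$

This is at most $\varepsilon$ for $T=\lceil C_\Omega\log^2(mn/\varepsilon)\rceil$.

By (1.1), the set $\{x\in\Omega:d_\Omega(x)<\delta\}$ has area $O(\delta^{2-D})$. Summing over dyadic values of $\delta$, we obtain

$$J:=\int_\Omega(d_\Omega+\Lambda^{-1})^{-1/2}\le CL\Lambda^{\max(0,D-3/2)}.$$

Each $r_{\tau j}$ is a sum of at most $2T+1$ consecutive window counts, and $d_{\Omega_\tau}=\min(d_\Omega,d_{3\tau})$ on $\Omega_\tau$. Lemma 3.2 thus implies

$$\Big(\sum_jr_{\tau j}^2\Big)^{1/2}\le CT^3\Lambda^{3/2}\Big(\int_{\Omega_\tau}(d_\Omega+\Lambda^{-1})^{-1/2}+R^{3/2}\Big).$$

There are $R^{-2}$ squares at this level, and each point lies in at most nine of the sets $\Omega_\tau$. Hence at every level

$$\sum_{\tau,j}r_{\tau j}^2\le CT^6\Lambda^3(J^2+1).$$

The row basis $\mathsf V_j$ has at most $r_{\tau j}^2$ entries, since $\Omega_\tau=\Omega$ at level $0$. A transfer matrix has at most

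$$r_{\tau j}(r_{p,2j-1}+r_{p,2j})\le r_{\tau j}^2+r_{p,2j-1}^2+r_{p,2j}^2$$

entries. Over all levels, these matrices have $O(T^6L^3\Lambda^{\max(3,2D)})$ entries.

At level $L$, (3.1) gives $r_{\tau1}\le|\Omega_\tau|(2T\Lambda)^2\le36T^2$, so the column bases have $O(nT^2)$ entries. Each stored entry is used once in a matrix-vector product, and $\Lambda^2=O(m)$. ∎

## 4 Rooms joined by small apertures

We now prepare the lower bound, starting with a standard continuity property [8].

**(C)** *Let $U_s$ be open subsets of a fixed disc. Suppose that they increase to $U$, or that they decrease and $\bigcap_sH_0^1(U_s)=H_0^1(U)$. Then each Dirichlet eigenvalue converges to the corresponding eigenvalue of $U$. If the latter is simple, the eigenfunctions converge up to sign in $L^2$, and hence uniformly on compact subsets of $U$.*

We use the decreasing case for finitely many shrinking apertures in $\partial U$. We also use it for the union of $U$ with a shrinking neighborhood of a segment that meets $\partial U$ in finitely many points. In both cases, a function in $\bigcap_sH_0^1(U_s)$ vanishes quasi-everywhere outside $\overline U$ and on $\partial U$ minus a finite set. Finite sets have zero capacity, so the function belongs to $H_0^1(U)$.

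Consider a finite connected simple graph whose vertices $v$ label disjoint, bounded, connected open polygons $Q_v$, called *cells*. For each edge $e=\{v,v'\}$, suppose that a disc $B_e$ with center $p_e$ is split by a diameter into a half disc in $Q_v$ and a half disc in $Q_{v'}$. We assume that these discs have disjoint closures.

The cells $Q_1,\dots,Q_K$ are called *rooms*. They have a common simple Dirichlet eigenvalue $E_0$, with normalized eigenfunctions $\psi_i$. Every other cell satisfies $\lambda_1(Q_v)>E_0$. For an edge $e$ at room $i$, let $\beta_i(e)$ be the inward normal derivative of $\psi_i$ at $p_e$.

Given weights $w_e>0$ and a small $t>0$, open an aperture of half-length $t\sqrt{w_e}$, centered at $p_e$, in each diameter. The union of the cells and the open apertures is a connected open set $\Omega(t,w)$. The next lemma shows that, to leading order, the rooms interact along shortest paths of the graph.

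**Lemma 4.1.** *Let $w$ range over a compact set of positive weights. For small $t$ and for $E$ near $E_0$, there is a symmetric $K\times K$ matrix $M(E)$, smooth in $E$ and continuous in $w$, with the following properties, uniformly in $w$.*

*(a) There is an isomorphism from $\ker M(E)$ onto the $E$-eigenspace of $\Omega(t,w)$, of the form $c\mapsto\sum_ic_i\psi_i+O_{L^2}(t|c|)$.*

*(b) $M'(E)=-I+O(t^2)$.*

*(c) Fix $\theta\in\mathbb R$ and put $E=E_0-\theta t^2$. As $t\to0$,*

$$t^{-2}M_{ii}\to\theta-\kappa\sum_{e\ni i}\beta_i(e)^2w_e,\qquad t^{-2d(i,j)}M_{ij}\to-\sum_\gamma c_\gamma\prod_{e\in\gamma}w_e\quad(i\ne j).$$

*Here $\kappa>0$ is an absolute constant, $d$ is graph distance, and $\gamma$ ranges over the shortest paths from $i$ to $j$. The numbers $c_\gamma$ do not depend on $w$ or $\theta$. If no interior vertex of $\gamma$ is a room, then $c_\gamma$ is a positive multiple of $\beta_i(e)\beta_j(e')$, where $e,e'$ are the first and last edges of $\gamma$.*

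*Proof.* We first write the form $q_E(u,u')=\int(\nabla u\cdot\nabla u'-Euu')$ on a fixed Hilbert space.

Let $\mathcal H$ be the closure of $C_c^\infty(-1,1)$ in $H^{1/2}(\mathbb R)$. Give it the equivalent norm $\|f\|^2=\int_{\mathbb R^2}|\nabla h_f|^2$, where $h_f$ is the Poisson extension of $f$ to both half planes. Put $\mu(f)=\int f$ and $\kappa=\|\mu\|_{\mathcal H^*}^2$.

For an edge $e$, use coordinates centered at $p_e$ with the wall along the first axis. Put $\eta=t\sqrt{w_e}$, $P(x)=|x_2|/(\pi|x|^2)$, and

$$h(x)=h_f(x/\eta)=\eta\int_{-1}^1P(x_1-\eta s,x_2)f(s)\,ds. \tag{4.1}$$

Fix $\chi\in C_c^\infty(B_e)$ equal to one near $p_e$, and set $S_ef=\chi h$.

Let $Z_v=H_0^1(Q_v)$ for a non-room. For a room, let $Z_i$ be the $L^2$-orthogonal complement of $\psi_i$ in $H_0^1(Q_i)$. Subtracting the extensions of its traces on the apertures shows that each $u\in H_0^1(\Omega(t,w))$ has a unique decomposition

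$$u=\sum_ic_i\psi_i+\sum_vz_v+\sum_eS_ef_e,\qquad z_v\in Z_v,\quad f_e\in\mathcal H.$$

Since $h$ is harmonic off the wall, integration by parts gives, for $z\in H_0^1(Q_v)$,

$$q_E(S_ef,S_ef)=\|f\|^2+\int(|\nabla\chi|^2-E\chi^2)h^2,\qquad q_E(S_ef,z)=\int\rho_E[h]\,z,$$

where $\rho_E[h]=-2\nabla\chi\cdot\nabla h-(\Delta\chi+E\chi)h$.

By (4.1), the following hold uniformly for $\|f\|\le1$. We have $\|h\|_{L^2(B_e)}=O(t^{1/2})$. Moreover, $h/\eta-\mu(f)P\to0$ in $L^{3/2}(B_e)$, and in $C^1$ on each side of the wall within $\operatorname{supp}\nabla\chi$. Since $H_0^1\subset L^3$, it follows that

$$t^{-1}q_E(S_ef,z)\to\sqrt{w_e}\,\mu(f)\int\rho_E[P]\,z \tag{4.2}$$

in the norm of bilinear forms.

Thus, on $\mathbb R^K\oplus\big(\bigoplus_vZ_v\oplus\bigoplus_e\mathcal H\big)$, the form $q_E$ is represented by

$$\begin{bmatrix}(E_0-E)I&t\mathsf B^*\\ t\mathsf B&\mathsf G+t\mathsf W\end{bmatrix}.$$

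The operator $\mathsf G$ is block diagonal and uniformly invertible, and its edge blocks tend to the identity. The operator $\mathsf W$ couples only incident edges and vertices, and $\mathsf B$ couples room $i$ only to its incident edges. All three are affine in $E$ with bounded coefficients. They are norm continuous in $w$, because dilations are strongly continuous on $L^2(\mathbb R)$ and $\mathcal H$ embeds compactly in that space.

Define the Schur complement

$$M(E)=(E_0-E)I-t^2\mathsf B^*(\mathsf G+t\mathsf W)^{-1}\mathsf B.$$

Block elimination gives (a), and differentiation gives (b).

To prove (c), write $\rho_e=\rho_{E_0}[P]$. Suppose that $z\in H_0^1(Q_v)$ solves $(-\Delta-E_0)z=0$ in $B_e\cap Q_v$. Green's formula outside a shrinking half disc about $p_e$ gives

$$\int_{Q_v}\rho_ez=-\partial_nz(p_e), \tag{4.3}$$

with $n$ the inward normal. In particular, $\int\rho_e\psi_i=-\beta_i(e)$.

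Expand $(\mathsf G+t\mathsf W)^{-1}$ in a Neumann series. The resulting terms of $M_{ij}$ are indexed by sequences $e_1,v_1,e_2,\dots,v_{r-1},e_r$, where $i\in e_1$, $j\in e_r$, and $v_s\in e_s\cap e_{s+1}$. By (4.2) and (4.3), such a sequence contributes

$$-t^{2r}\Big(\beta_i(e_1)\beta_j(e_r)\prod_{s=1}^r\kappa w_{e_s}\prod_{s=1}^{r-1}\pi_{v_s}(e_s,e_{s+1})+o(1)\Big).$$

Here $\pi_v(e,e')=\int\rho_{e'}z$, where $z\in Z_v$ solves $q_{E_0}(z,z')=\int\rho_ez'$ for all $z'\in Z_v$. The terms of length greater than $r$ total $O(t^{2r+2})$.

For $i=j$, the leading terms have $r=1$. For $i\ne j$, the edges form a connected subgraph containing $i$ and $j$. Hence $r\ge d(i,j)$, with equality exactly when the sequence traces a shortest path. This gives both limits.

It remains to show that $\pi_v(e,e')>0$ when $v$ is not a room and $e\ne e'$. With $z$ as above, and with $\chi,P$ associated to $e$, the function $u=\chi P-z$ solves $(-\Delta-E_0)u=0$ in $Q_v$. Fix $f\ge0$ with $\mu(f)=1$. Then $u$ is the $L^{3/2}(Q_v)$ limit of

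$$\eta^{-1}\big(\chi h-(-\Delta_{Q_v}-E_0)^{-1}\rho_{E_0}[h]\big).$$

These are $H^1$ solutions with nonnegative boundary values. They are nonnegative because $E_0<\lambda_1(Q_v)$, so $u\ge0$. Also $u\not\equiv0$, because $\chi P\notin H^1(Q_v)$. Thus $u$ is positive and superharmonic. Since $u=-z$ near $p_{e'}$, equation (4.3) and Hopf's lemma give $\pi_v(e,e')=\partial_nu(p_{e'})>0$. ∎

## 5 Prescribing a cluster of eigenfunctions

We place the rooms on the diagonal of a square grid graph. Each pair of rooms is then joined by two extreme shortest paths, one on either side of the diagonal. A room mode that changes sign gives these paths opposite signs. This lets us cancel all interactions and then replace them with a small multiple of any symmetric matrix.

Let $K\ge4$ be a perfect square, and divide $(0,2\sqrt K)\times(0,\sqrt K)$ into $K$ tiles of size $2\times1$. Room $Q_i$ will be the rectangle of size $2\sigma\times\sigma$ concentric with tile $i$, where $3/4\le\sigma<1$. Its first eigenvalue is $5\pi^2/(4\sigma^2)>12$. Its second eigenvalue is $E_0=2\pi^2/\sigma^2<36$, and is simple. In coordinates based at the lower left corner of the room,

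$$\psi_i(x)=\frac{\sqrt2}{\sigma}\sin\frac{\pi x_1}{\sigma}\,\sin\frac{\pi x_2}{\sigma}.$$

The *core* of the room is the closed disc of radius $1/8$ about $(\sigma/2,\sigma/2)$. On the core, $\psi_i\ge1$.

**Proposition 5.1.** *Let $D'>1$, let $K\ge4$ be a perfect square, and let $\mathsf O$ be a $K\times K$ orthogonal matrix. For some $\sigma\in[3/4,1)$, there is a connected open set $U\subset(0,2\sqrt K)\times(0,\sqrt K)$, containing the rooms and bounded by finitely many segments, with the following properties.*

*(i) $\operatorname{cov}(\partial U,\delta)\le CK\delta^{-D'}$ for $0<\delta\le1$, where $C$ is absolute.*

*(ii) $\lambda_1(U)>10$.*

*(iii) There are $K$ simple eigenvalues below $40$ whose normalized eigenfunctions $\varphi^{(1)},\dots,\varphi^{(K)}$, with suitable signs, satisfy*

$$\big|\varphi^{(l)}/\psi_i-\mathsf O_{il}\big|<1/K\quad\text{on the core of }Q_i,\qquad 1\le i,l\le K. \tag{5.1}$$

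*Proof.* Take the grid graph on the points $(a,b)$, $1\le a,b\le K$. Vertex $(i,i)$ is room $i$, and we attach one pendant vertex to each room.

*The cells.* In the tiling of the plane by regular octagons and squares, assign an octagon to each $(a,b)$. Assign to the pendant vertex at $(i,i)$ the square northwest of that octagon. Adjacent vertices then have cells with a common side, and the diagonal octagons have disjoint closures.

Orientation-preserving piecewise linear homeomorphisms between two finite families of disjoint closed polygonal discs extend to the plane. We may therefore map the whole configuration into $(0,2\sqrt K)\times(0,\sqrt K)$ so that octagon $(i,i)$ becomes the half-size rectangle concentric with tile $i$. We send its east side into the right side of the rectangle. We send its north, northwest, west, southwest, and south sides into the left side.

Next we enlarge the rooms. For $0<\xi\le1/8$, let $\vartheta$ be the piecewise linear homeomorphism of $\mathbb R$ that commutes with integer translations and interpolates $0,\frac14,\frac34,1\mapsto0,\xi,1-\xi,1$. Apply the map

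$$(x_1,x_2)\mapsto\big(2\vartheta(x_1/2),\vartheta(x_2)\big).$$

The rooms now have $\sigma=1-2\xi$. The other cells have total area at most $8K\xi$. For small $\xi$, their first eigenvalues exceed $40$ by the Faber–Krahn inequality.

All cell boundaries lie within $2\xi$ of the tile boundaries. For $\xi\le\delta\le1$, they are therefore covered by $CK/\delta$ squares of side $\delta$. The last map is $2$-Lipschitz, so for every $\delta\le1$ they are also covered by $C_K/\delta$ squares, with $C_K$ independent of $\xi$. Fix $\xi$ small enough that also $C_K\xi^{D'-1}\le1$. Then (i) holds for any choice of apertures.

Choose each $p_e$ in the interior of a straight piece of the corresponding common side. Then $\beta_i(e)<0$ for the edge from $(i,i)$ to $(i+1,i)$, and $\beta_i(e)>0$ for every other edge at room $i$.

*The weights.* For $i<j$, let $w_{ij}$ be the weight of the edge $\{(i,j-1),(i,j)\}$, and let $w_{ji}$ be the weight of $\{(j-1,i),(j,i)\}$. Let $w_{ii}$ be the weight of the pendant edge at room $i$. Set all other weights equal to one. Write $\Gamma^t_{ij}$ for the normalized entries in Lemma 4.1(c), and $\Gamma_{ij}$ for their limits.

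The shortest paths from $(i,i)$ to $(j,j)$ are the monotone lattice paths. Only the path through the corner $(i,j)$ involves $w_{ij}$, and only the path through $(j,i)$ involves $w_{ji}$. Neither passes through another room. By Lemma 4.1(c), the first has $c_\gamma>0$ and the second has $c_\gamma<0$. Therefore

$$\Gamma_{ij}=-\alpha_{ij}w_{ij}+\alpha_{ji}w_{ji}+b_{ij},\qquad \alpha_{ij},\alpha_{ji}>0, \tag{5.2}$$

where $\alpha_{ij}$, $\alpha_{ji}$, and $b_{ij}$ depend only on weights $w_{ab}$ with $0<|a-b|<j-i$.

By induction on $j-i$, choose $w_{ji}$ large and then $w_{ij}>0$ so that (5.2) vanishes. Then choose $\theta$ large and $w_{ii}>0$ so that every $\Gamma_{ii}$ vanishes.

Freeze $\theta$ and the weights $w_{ji}$ with $j>i$. We have found a zero of the map

$$\Gamma:(w_{ij})_{i\le j}\mapsto(\Gamma_{ij})_{i\le j}.$$

Order the pairs $i<j$ by increasing $j-i$, and put the diagonal pairs last. The Jacobian is then triangular with nonzero diagonal, so $\Gamma$ has a local inverse on a closed ball $|y|\le2\varrho$.

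For small $t$, the continuous map $\Gamma^t\circ\Gamma^{-1}$ is within $\varrho$ of the identity on this ball. If $|y_0|\le\varrho$, Brouwer's theorem gives a fixed point of $y\mapsto y-\Gamma^t(\Gamma^{-1}y)+y_0$. Hence $\Gamma^t$ attains every such $y_0$, with weights in a fixed compact set.

Put $H=\mathsf O\operatorname{diag}(1,\dots,K)\mathsf O^*$ and $E_*=E_0-\theta t^2$. The normalizing exponents in Lemma 4.1(c) are at most $4K-4$, so the normalized entries of $t^{4K}H$ tend to zero. For every small $t$, we can thus choose weights for which

$$M(E_*)=t^{4K}H.$$

*The eigenfunctions.* By Lemma 4.1(b), uniformly for $0\le y\le K+1$,

$$t^{-4K}M(E_*+t^{4K}y)=H-yI+O(t^2).$$

The $l$th eigenvalue of this matrix is continuous in $y$ and equals $l-y+O(t^2)$. It therefore vanishes at some $y=l+O(t^2)$. At that point the kernel is one-dimensional and is spanned by $\mathsf O(:,l)+O(t^2)$.

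Lemma 4.1(a) now gives a simple eigenvalue of $\Omega(t,w)$ tending to $E_0$, whose eigenfunction tends to $\sum_i\mathsf O_{il}\psi_i$ in $L^2$. Interior elliptic estimates make the convergence uniform on the cores. This proves (iii) for $U=\Omega(t,w)$ with $t$ small. Property (ii) follows from (C) and domain monotonicity. ∎

## 6 Lower bounds

We now fix the computational model.

**Definition 6.1.** A *linear algorithm* is a sequence of operations, each forming $\alpha z+\beta z'$ from two inputs or earlier results. The constants $\alpha,\beta\in\mathbb C$ are arbitrary, and the outputs are chosen among the inputs and results.

Points $x_1,\dots,x_n\in\Omega$ are *$A$-distributed for $m$* if $n\le Am$ and every disc of radius $A/\sqrt m$ inside $\Omega$ contains one of them.

A matrix $\widetilde\Phi$ has *tolerance $\varepsilon$* if

$$\frac1n\sum_{j=1}^n|\Phi_{jk}-\widetilde\Phi_{jk}|^2\le\varepsilon^2,\qquad k=1,\dots,m.$$

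A product of sparse matrices with $s$ nonzero entries in total is a linear algorithm with $O(s)$ operations. This includes butterfly factorizations with arbitrary trees and orderings. A square grid of spacing $m^{-1/2}$ is $A$-distributed for some $A=A(\Omega)$. An entrywise error of at most $\varepsilon$, the criterion in the rank analysis of [2], implies tolerance $\varepsilon$.

The following counting argument is standard, and we include it for completeness.

**Lemma 6.2.** *There is an absolute constant $c_0>0$ such that, for every large $K$, some $K\times K$ orthogonal matrix $\mathsf O$ has the following property. Every linear algorithm applying a matrix $X$ with $\|X-\mathsf O\|_F\le c_0\sqrt K$ has more than $c_0K^2/\log K$ operations.*

*Proof.* Put $p=\lfloor K/2\rfloor$. For an absolute constant $C_1$, at least half of the matrices $S\in\{\pm1\}^{p\times p}$ satisfy $\|S\|_2\le C_1\sqrt p$ [16, Theorem 4.4.5]. For each of these, $B=S/(C_1\sqrt p)$ is the upper left corner of the orthogonal matrix

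$$\mathsf O_S=\begin{bmatrix}B&(I-BB^*)^{1/2}\\(I-B^*B)^{1/2}&-B^*\end{bmatrix}.$$

If $K$ is odd, we append a diagonal entry $1$.

Suppose that $\|X-\mathsf O_S\|_F\le c_0\sqrt K$. The signs of the corner of $\operatorname{Re}X$ then differ from $S$ in at most $c_0^2C_1^2Kp\le p^2/10$ places, provided $c_0$ is small. A given sign pattern is this close to at most $2^{p^2/2}$ matrices $S$. If the lemma failed, algorithms with $s=\lfloor c_0K^2/\log K\rfloor$ operations would therefore produce at least $2^{p^2/2-1}$ patterns.

There are at most $(K+s)^{2s+K}$ ways to choose the operands and outputs. For each choice, the entries of $\operatorname{Re}X$ are polynomials of degree at most $s$ in $4s$ real variables. By Warren's theorem [17], in the form given in [1], $N$ real polynomials of degree at most $d$ in $v\le N$ variables have at most $(8edN/v)^v$ sign patterns in $\{-1,0,1\}^N$. The total number of patterns is thus at most

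$$(K+s)^{2s+K}(2ep^2)^{4s}\le\exp\big(C(s+K)\log K\big).$$

This is less than $2^{p^2/2-1}$ when $c_0$ is small and $K$ is large. ∎

We obtain a single hard domain by placing one of these matrices at every scale.

**Theorem 6.3.** *For each $1<D\le2$, there is a bounded connected open set $\Omega\subset\mathbb R^2$ satisfying (1.1) with the following property. For every $A\ge1$ there are $c,\varepsilon_0>0$ such that, for all sufficiently large $m$, every orthonormal eigenbasis, and all $A$-distributed points, each linear algorithm applying the MHT with tolerance $\varepsilon_0$ has at least*

$$\frac{c\,m^D}{\log m}\quad\text{if }D<2,\qquad\qquad \frac{c\,m^2}{\log^9m}\quad\text{if }D=2$$

*operations.*

*Proof.* For integers $g\ge g_0$, with $g_0$ large, put

$$K_g=\lceil2^{gD}\rceil^2\quad\text{if }D<2,\qquad K_g=\lceil4^g/g^2\rceil^2\quad\text{if }D=2.$$

Apply Proposition 5.1 with $D'=(1+D)/2$ and the $K_g\times K_g$ matrix $\mathsf O_g$ of Lemma 6.2. Let $\Omega_g$ be the resulting domain, scaled by a factor $h_g\in[4^{-g},\frac324^{-g}]$ to be chosen.

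Place the enclosing rectangles side by side on the horizontal axis. Their union is bounded, because $\sum_gh_g\sqrt{K_g}<\infty$. Call the $K_g$ eigenvalues in Proposition 5.1(iii) *marked*. After scaling, they lie below $40\cdot16^g$, whereas $\lambda_1(\Omega_{g'})>70\cdot16^g$ for all $g'>g$. We keep the room modes normalized in $L^2$, so that (5.1) is unchanged and $\psi_i\ge1/h_g$ on the cores.

*Joining the pieces.* We construct increasing connected sets $U_g$, starting from $U_{g_0}=\Omega_{g_0}$. Given $U_{g-1}$, choose $h_g$ so that no marked eigenvalue of $\Omega_g$ is an eigenvalue of $U_{g-1}$. This excludes only countably many values.

Center a closed interval at each marked eigenvalue of $\Omega_g$, including when $g=g_0$. Choose these intervals disjoint, inside $(0,70\cdot16^g)$, and free of other eigenvalues of $U_{g-1}\cup\Omega_g$, where $U_{g_0-1}=\emptyset$. We maintain the following conditions for every interval chosen so far:

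- It contains exactly one eigenvalue, which is simple and lies in its open middle half.
- The corresponding eigenfunction satisfies (5.1), up to sign.

Adding $\Omega_g$ as a separate component does not affect earlier intervals, since its spectrum lies above them. To form $U_g$, join a point of $\Omega_{g-1}$ to a point of $\Omega_g$ by a segment meeting the existing boundary finitely often. Then add an open neighborhood of the segment, of radius at most $h_g$ and thin enough to avoid the later rectangles. By (C), a sufficiently thin neighborhood preserves all of the finitely many conditions.

Let $\Omega=\bigcup_gU_g$. By (C) again, the interior of each interval contains a simple eigenvalue of $\Omega$ whose eigenfunction satisfies (5.1) with $\le$ in place of $<$.

*The boundary.* Condition (1.1) is automatic for $D=2$, so let $D<2$. Given a small $\delta$, the pieces with $h_g\ge\delta$ contribute at most

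$$\sum_{h_g\ge\delta}CK_g(h_g/\delta)^{D'}\le C\delta^{-D'}\sum_{h_g\ge\delta}h_g^{D'-D}\le C\delta^{-D}$$

squares. The connections between them contribute $O(1/\delta)$. Everything else lies in a square of side $O(\delta^{1-D/2})$, which is covered by $O(\delta^{-D})$ squares. This proves (1.1).

*The reduction.* Given $A$ and a large $m$, take the largest $g$ such that

$$70|\Omega|\,16^g\le m\qquad\text{and}\qquad64A^2\,16^g\le m.$$

Then $h_g\asymp m^{-1/2}$, with constants depending on $A$ and $\Omega$. Put $K=K_g$. By (3.1) and the first inequality, the marked eigenfunctions of generation $g$ have indices $k(1),\dots,k(K)\le m$. By the second inequality, the core of each room $i$ of this generation contains a point $x_{j(i)}$.

Suppose that an algorithm with $s$ operations applies a matrix $\widetilde\Phi$ of tolerance $\varepsilon_0$. Set the unmarked inputs to zero, adjust the signs of the marked inputs, and rescale the selected outputs. In at most $s+2K+1$ operations, we then apply the matrix

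$$X_{il}=\pm\,\widetilde\Phi_{j(i),k(l)}\big/\psi_i(x_{j(i)}).$$

By (5.1) and the bound $\psi_i\ge1/h_g$,

$$\|X-\mathsf O_g\|_F\le1+\varepsilon_0h_g\sqrt{nK}.$$

Since $h_g\sqrt n$ is bounded, this is at most $c_0\sqrt K$ for a small fixed $\varepsilon_0$ and large $m$. Lemma 6.2 gives $s\ge c_0K^2/\log K-2K-1$. Finally, $K\asymp m^{D/2}$ when $D<2$, and $K\asymp m/\log^4m$ when $D=2$. ∎

If the domain may depend on $m$, then its boundary can be taken smooth. Thus no bound of the form $C(n+m^{2-\alpha})$ with $\alpha>0$ holds uniformly over smooth planar domains of comparable size.

**Corollary 6.4.** *For every $A\ge1$ there are $c,\varepsilon_0>0$ with the following property. For each large $m$, there is a smoothly bounded connected domain in $(0,2)\times(0,1)$, of area at least one, on which every linear algorithm applying the MHT with tolerance $\varepsilon_0$ at $A$-distributed points has at least $cm^2/\log m$ operations.*

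*Proof.* Let $K$ be the largest perfect square with $80A^2K\le m$. Apply Proposition 5.1 to the matrix of Lemma 6.2, and scale by $K^{-1/2}$. The rooms have total area at least $9/8$. Exhaust this domain by smoothly bounded connected subdomains. By (C), a sufficiently large one has area at least one, contains the cores, and retains the scaled form of property (iii).

By (3.1), the marked eigenfunctions have indices at most $80K\le m$, and each core has radius at least $A/\sqrt m$. The reduction in Theorem 6.3 now applies with $K\asymp m$. ∎

## 7 Discussion

Among planar Dirichlet domains satisfying (1.1), with $O(m)$ well-distributed points and a small fixed tolerance, the worst-case cost of the MHT is $m^D$ up to logarithms when $3/2\le D\le2$. A butterfly factorization attains this cost, and no linear algorithm improves the exponent. For $1<D<3/2$, our results place the optimal exponent between $D$ and $3/2$, and we do not determine it. We have not optimized the logarithms or counted precomputation in the upper bound.

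The construction uses many islands, since the cancellation in (5.2) needs two routes between each pair of rooms. We do not know whether a simply connected domain can require $m^{3/2+\alpha}$ operations for some $\alpha>0$.

The marked eigenvalues are also extremely close together. The lower bound therefore concerns the transform in the true eigenbasis. It does not apply to tasks in which any approximate basis of a narrow spectral cluster will do, such as sampling a random field with a smooth spectral density.

## References

[1] N. Alon, *Tools from higher algebra*, in Handbook of Combinatorics, Elsevier, 1995.

[2] P. G. Beckman, S. F. Potter, and M. O'Neil, *A butterfly-accelerated manifold harmonic transform*, arXiv:2605.21828, 2026.

[3] J. Behrndt and A. Khrabustovskyi, *Construction of self-adjoint differential operators with prescribed spectral properties*, arXiv:1911.04781, 2019.

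[4] J. Brossard and R. Carmona, *Can one hear the dimension of a fractal?*, Comm. Math. Phys., 104 (1986).

[5] J. Cheeger, M. Gromov, and M. Taylor, *Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds*, J. Differential Geom., 17 (1982).

[6] Z. Chen, C.-G. Long, and S. Zhang, *Sharp universal bound on the multiplicity of Dirichlet, Neumann, and Robin eigenvalues on bounded plane domains*, arXiv:2611.39408, 2026.

[7] Y. Colin de Verdière, *Construction de laplaciens dont une partie finie du spectre est donnée*, Ann. Sci. École Norm. Sup., 20 (1987).

[8] D. Daners, *Dirichlet problems on varying domains*, J. Differential Equations, 188 (2003).

[9] S. Fomin and A. Zelevinsky, *Total positivity: tests and parametrizations*, Math. Intelligencer, 22 (2000).

[10] T. Frerix and J. Bruna, *Approximating orthogonal matrices with effective Givens factorization*, ICML, 2019.

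[11] M. L. Lapidus, *Fractal drum, inverse spectral problems for elliptic operators and a partial resolution of the Weyl–Berry conjecture*, Trans. Amer. Math. Soc., 325 (1991).

[12] M. O'Neil, F. Woolfe, and V. Rokhlin, *An algorithm for the rapid evaluation of special function transforms*, Appl. Comput. Harmon. Anal., 28 (2010).

[13] D. Persson, P. G. Beckman, T. Chen, D. Halikias, and C. Musco, *A recursive butterfly factorization with optimality guarantees*, arXiv:2607.29361, 2026.

[14] R. Seeley, *A sharp asymptotic remainder estimate for the eigenvalues of the Laplacian in a domain of $\mathbb R^3$*, Adv. Math., 29 (1978).

[15] A. Sikora, *Riesz transform, Gaussian bounds and the method of wave equation*, Math. Z., 247 (2004).

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968).
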